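# One-Round Divide-and-Conquer for $l_1$-norm Support Vector Machine: The Exact Rate in Ultra-high Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $N$ observations on $p$ features are spread over $M$ machines, with $n=N/M$ on each. Lian and Fan (2018) showed that averaging debiased $l_1$-norm support vector machines gives the centralized rate if the sparsity $s$ is bounded and $M\lesssim(N/\log p)^{1/3}$. They asked whether this constraint is tight. We determine, up to constant factors, the best $l_\infty$ error of any procedure in which each machine sends one message of $B\gtrsim p$ bits on average. At their level of smoothness, when $n\gtrsim s^4\log p$ and $p\ge N^4$, it is

$$\sqrt{\frac{\log p}{N}}+\min\left\{\Big(\frac{s\log p}{n}\Big)^{5/6},\ \sqrt{\frac{ps\log p}{B}}\sqrt{\frac{\log p}{N}}\right\}.$$

A modified average attains the centralized rate when $Ms\lesssim(N/\log p)^{2/5}$, and no procedure using $o(ps\log p)$ bits allows a larger order of $M$. With $O(ps\log p)$ bits, sampling observations near the margin removes this constraint.

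**Keywords:** communication lower bound, debiased estimator, divide and conquer, hinge loss, minimax rate

## 1. Introduction

The linear support vector machine (SVM) of Cortes and Vapnik (1995) classifies by a hyperplane fitted under the hinge loss. When features outnumber observations, an $l_1$ penalty is commonly used to make the fit sparse (Zhu et al., 2003). Koo et al. (2008) derived the gradient and Hessian of the population loss, and Peng et al. (2016) obtained the convergence rate of the penalized coefficients. We ask how well these coefficients can be estimated when the sample is divided among $M$ machines, each of which reports to a master only once.

For smooth losses and bounded sparsity, averaged debiased lasso estimators have the centralized $l_\infty$ rate $\sqrt{\log p/N}$ with up to order $(N/\log p)^{1/2}$ machines (Lee et al., 2017; see also Battey et al., 2018). The work closest to ours is Lian and Fan (2018), who carried this scheme over to the hinge loss. Their Theorem 2 has a remainder of order at least $s^{3/2}(\log p/n)^{3/4}$, which limits $M$ to order $(N/\log p)^{1/3}$. They left the sharpness of this limit open.

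Later work has mostly relied on further communication. Wang et al. (2019) use several rounds for the unpenalized SVM, as do Chen et al. (2020) for sparse quantile regression. For the sparse SVM, Wang et al. (2026) obtain an $l_2$ remainder $s^{3/2}\log p/n^{3/4}$ after one exchange of gradients, and their multi-round guarantee assumes $n\ge N^{2/3}$. Debiased inference for the high-dimensional SVM is studied by Liang et al. (2024) and Zhou et al. (2026). Chang et al. (2026) combine debiased quantile regression with voting to shorten messages.

In this paper we find the optimal one-round rate. Let $\alpha\ge1$ be the smoothness of a conditional feature density; Lian and Fan (2018) work with $\alpha=1$. Put

$$\mathcal E(B)=\sqrt{\frac{\log p}{N}}+\min\left\{\Big(\frac{s\log p}{n}\Big)^{\frac{4\alpha+1}{4\alpha+2}},\ \sqrt{\frac{ps\log p}{B}}\sqrt{\frac{\log p}{N}}\right\}.\tag{1}$$

Theorem 1 attains the first branch of the minimum by averaging. Theorem 2 attains the second by a sampling scheme, which for bounded $s$ reaches the centralized rate with up to order $N/\log p$ machines. Theorem 3 shows that no one-round procedure improves on (1) when $p\ge N^4$. The bounds match with no logarithmic gap. We also prove the rate of the local estimator and do not need it to be sparse. Both properties are assumed by Lian and Fan (2018).

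Several ingredients are borrowed. Sample splitting for the debiased SVM appears in Liang et al. (2024). Our sampling scheme draws on the pooling of observations far from a preliminary fit (Portnoy and Koenker, 1997), pilot-based subsampling (Fithian and Hastie, 2014), gradient control variates (Johnson and Zhang, 2013), unbiased rounding (Suresh et al., 2017) and randomized telescoping sums (Rhee and Glynn, 2015). Salehkaleybar et al. (2021) reconstruct a gradient field from one-shot messages in fixed dimension. The lower bound hides a sparse correlation in the design, as in Cai and Guo (2017). It follows the data processing and direct sum approach to communication bounds (Braverman et al., 2016; Dagan and Shamir, 2018; Hadar et al., 2019). The main new step is Proposition 6, which bounds the information per bit when the machines do not know which features are correlated.

Section 2.1 treats a single machine, and Sections 2.2 and 2.3 cover averaging and thresholding. Section 2.4 gives the sampling scheme and Section 2.5 the lower bound. Section 3 concludes. The propositions are proved in Appendix A, and the assumptions are discussed in Appendix B.

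**Notations.** For a vector, $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $l_1$, $l_2$ and $l_\infty$ norms, $\|\cdot\|_0$ counts nonzero entries, and

$$\|v\|_\star=\max\{\|v\|,\ \|v\|_1/\sqrt s\}.$$

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{L_1}$ the largest absolute row sum. The unit vectors are $e_j$. If $i$ is the largest integer strictly below $\alpha$, the Hölder norm of a function on $\mathbb R$ is the sum of the sup norms of its derivatives of orders $0,\dots,i$ and the $(\alpha-i)$-Hölder constant of the last one.

"With high probability" means with probability at least $1-p^{-\gamma}$, for an arbitrary fixed $\gamma$. Constants $C,c$ may change from line to line. They depend only on $\alpha$, $\gamma$, the constant $L$ below and the kernel.

## 2. Divide-and-conquer for $l_1$-SVM

### 2.1 Debiased $l_1$-SVM

The observations are i.i.d. copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. Write $z=yx=(z_1,w)$ with $w\in\mathbb R^{p-1}$. The target $\beta_0$ minimizes $R(\beta)=E(1-z^\top\beta)_+$. The gradient of $R$ is

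$$S(\beta)=-E[z\,1\{z^\top\beta\le1\}].$$

Let $H(\beta)$ be the Hessian and $H_0=H(\beta_0)$. For fixed $\alpha\ge1$ and $L\ge1$, let $\mathcal P$ be the class of distributions satisfying the following assumptions.

**(A1)** $\|x\|_\infty\le1$. Given $w$, the variable $z_1$ has a density $f(\cdot\mid w)$ on $\mathbb R$ with Hölder norm at most $F(w)$, where $EF(w)\le L$.

**(A2)** $\|\beta_0\|_0\le s$ and $\beta_{01}\ge1/L$.

**(A3)** $H_0$ is invertible and $\|H_0^{-1}\|_{L_1}\le L$.

**(A4)** $E[F(w)|w^\top v|^3]\le L\|v\|_\star^3$ for all $v\in\mathbb R^{p-1}$.

For bounded $s$, (A4) follows from (A1) after enlarging $L$. The estimators may use $s$, $\alpha$ and $L$, but they need not know which coordinate plays the role of the first. Throughout, we assume

$$\log N\le L\log p,\qquad s^4\log p\le c_0n,\tag{2}$$

where $c_0$ is a sufficiently small constant. In particular, $n$ and $p$ exceed any prescribed constant. Since $\gamma$ is arbitrary, we may intersect polynomially many (in $N$ and $p$) events of high probability.

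Define

$$r=\sqrt{s\log p/n},\qquad h=r^{2/(2\alpha+1)}.$$

Since $s^3r^2\le c_0$, we have

$$nh^{2\alpha+1}=s\log p,\qquad r\le h^\alpha,\qquad sh^\alpha\le c_0^{1/3},\qquad \sqrt s\,r\le c_0^{1/6}h.\tag{3}$$

A machine splits its data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n/3$, taken to be an integer. In sums over these parts, $z_i=y_ix_i$ is the $i$th observation. The first part gives the $l_1$-SVM

$$\widehat\beta\in\arg\min_\beta\ \frac3n\sum_{i\in\mathcal D_1}(1-z_i^\top\beta)_++\lambda\|\beta\|_1,\qquad\lambda=C_1\sqrt{\log p/n},$$

where $C_1$ is sufficiently large. Comparison with $\beta=0$ shows that $\|\widehat\beta\|_1\le1/\lambda$ always.

Let $q$ be a bounded kernel supported on $[-1,1]$, with $\int q=1$ and $\int u^iq(u)du=0$ for integers $1\le i<\alpha$. The other two parts give

$$\widehat H=\frac3{nh}\sum_{i\in\mathcal D_2}q\Big(\frac{1-z_i^\top\widehat\beta}{h}\Big)z_iz_i^\top,\qquad \widehat S(\beta)=-\frac3n\sum_{i\in\mathcal D_3}z_i1\{z_i^\top\beta\le1\}.$$

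We invert $\widehat H$ by a variant of the convex program of Cai et al. (2011). The $j$th row of $\widehat\Theta$ solves

$$\min_{\|\theta\|_1\le L}\ \sup_{\|v\|_\star\le1}|(\widehat H\theta-e_j)^\top v|.\tag{4}$$

Using $\|\cdot\|_\star$ here gives the sharp dependence on $s$. The debiased estimator is

$$\widetilde\beta=\widehat\beta-\widehat\Theta\,\widehat S(\widehat\beta).$$

Three propositions control its error. They concern the population loss, the initial estimator and the approximate inverse, and each holds for every distribution in $\mathcal P$.

**Proposition 1** *Let $\Delta=\beta-\beta_0$ satisfy $\|\Delta\|_1\le1/(2L)$. For all $a,v\in\mathbb R^p$:*

*(i) $|a^\top\{H(\beta)-H_0\}v|\le C\|a\|_1\|v\|_\star\|\Delta\|_\star$;*

*(ii) $\|S(\beta)\|_\infty\le C\|\Delta\|_\star$ and $\|S(\beta)-H_0\Delta\|_\infty\le C\|\Delta\|_\star^2$;*

*(iii) $\big|a^\top\{E[h^{-1}q((1-z^\top\beta)/h)zz^\top]-H(\beta)\}v\big|\le Ch^\alpha\|a\|_1\|v\|_\star$.*

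**Proposition 2** *With high probability, $\|\widehat\beta-\beta_0\|_\star\le Cr$.*

**Proposition 3** *With high probability, $\|(\widehat\Theta H_0-I)v\|_\infty\le Ch^\alpha\|v\|_\star$ for all $v$.*

### 2.2 Distributed estimation by averaging

A superscript $(m)$ marks quantities computed on machine $m$. To count bits, let $\mathcal Q_\eta(v)$ round each coordinate of $v$, independently and without bias, to one of the two adjacent points of $\eta\mathbb Z$. An integer $i$ is sent with at most $C\log(2+|i|)$ bits in a prefix-free code (Elias, 1975). Define

$$\bar\beta=\frac1M\sum_{m=1}^M\mathcal Q_\eta(\widetilde\beta^{(m)}),\qquad\eta=n^{-1/2}+rh^\alpha.$$

**Theorem 1** *Under (A1)–(A4) and (2), with high probability,*

$$\|\bar\beta-\beta_0\|_\infty\le C\left\{\sqrt{\frac{\log p}N}+\Big(\frac{s\log p}n\Big)^{\frac{4\alpha+1}{4\alpha+2}}\right\}.$$

*The same bound holds without rounding. Each message has expected length at most $C(p+s\log p)$ bits.*

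**Proof of Theorem 1.** On each machine, with $\Delta=\widehat\beta-\beta_0$,

$$\widetilde\beta-\beta_0=(I-\widehat\Theta H_0)\Delta-\widehat\Theta\{S(\widehat\beta)-H_0\Delta\}-\widehat\Theta\{\widehat S(\widehat\beta)-S(\widehat\beta)\}.\tag{5}$$

By Propositions 1–3, with high probability the first two terms have $l_\infty$ norm at most $C(rh^\alpha+r^2)\le Crh^\alpha$ on all machines. Note that $rh^\alpha$ is the second term of the stated bound.

Condition on $\mathcal D_1$ and $\mathcal D_2$ on every machine. Each coordinate of the averaged third term is then a mean of $N/3$ independent centered variables bounded by $2L$. Hoeffding's inequality bounds all coordinates by $C\sqrt{\log p/N}$.

The averaged rounding error is at most $\eta$, and with high probability it is also at most $C\eta\sqrt{\log p/M}$. Use the first bound if $rh^\alpha\ge n^{-1/2}$ and the second otherwise.

Finally, $|\widetilde\beta_j|\le1/\lambda+L$ always, so each coordinate in the support of $\beta_0$ costs at most $C\log p$ bits. For the other coordinates, this deterministic bound and (5) give $E|\widetilde\beta_j|\le C\eta$. Each of them therefore costs at most $C$ bits in expectation. ■

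Substituting $n=N/M$ gives the following.

**Corollary 1** *If in addition $Ms=O\{(N/\log p)^{2\alpha/(4\alpha+1)}\}$, then $\|\bar\beta-\beta_0\|_\infty=O(\sqrt{\log p/N})$ with high probability. For $\alpha=1$ the exponent is $2/5$.*

### 2.3 Thresholding

Let $\mathcal T(v)$ keep the $s$ entries of $v$ that are largest in absolute value and set the others to zero. If an index in the support of $\beta_0$ is discarded, then an index outside the support is kept. The discarded entry is therefore at most $\|v-\beta_0\|_\infty$ in absolute value. Since $\mathcal T(v)-\beta_0$ has at most $2s$ nonzero entries,

$$\|\mathcal T(v)-\beta_0\|_\infty\le2\|v-\beta_0\|_\infty,\qquad\|\mathcal T(v)-\beta_0\|_\star\le4\sqrt s\,\|v-\beta_0\|_\infty.\tag{6}$$

Thus, as in Lee et al. (2017) and Lian and Fan (2018), the centralized $l_\infty$ rate gives the rates $\sqrt{s\log p/N}$ in $l_2$ and $s\sqrt{\log p/N}$ in $l_1$ after thresholding. Also, $\mathcal T(v)$ is a nearest $s$-sparse vector to $v$, so

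$$\|\mathcal T(v)-\beta_0\|_\star\le2\sqrt2\,\|v-\beta_0\|.\tag{7}$$

### 2.4 Distributed estimation by sampling near the margin

The gradients at two nearby points differ only through observations that cross the margin between them. A machine can therefore send its gradient at a pilot estimate, together with a few observations near the margin. The master can then estimate the gradient at points of its own choosing.

Fix $k\in[1,s\log p]$, which will govern the number of observations sent, and put

$$\omega=\sqrt{\frac{\log p}{Mk}},\qquad\text{so that}\qquad r\omega=\sqrt{\frac{s\log p}k}\sqrt{\frac{\log p}N}\ge\sqrt{\frac{\log p}N}.$$

Let $c_1$ be a sufficiently small constant. If $s\omega>c_1$, we set $\check\beta=\bar\beta$. Otherwise let $T=\lceil\log_2(1/\omega)\rceil$ and proceed as follows.

*Local machines.* Each machine forms the pilot $b=\mathcal Q_{1/N}(\mathcal T(\widehat\beta))$. By Proposition 2 and (7), with high probability

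$$\max_m\|b^{(m)}-\beta_0\|_\star\le C_2r.\tag{8}$$

For $i\in\mathcal D_3$, let $U_i$ be $1-z_i^\top b$ rounded down to a multiple of $1/N$. Using independent roundings, set

$$z_i'=\mathcal Q_1(z_i),\qquad z_i^{[0]}=0,\qquad z_i^{[\ell]}=\mathcal Q_{2^{-\ell}}(z_i)\quad(1\le\ell\le T).$$

For $1\le \ell\le T$, draw independent Bernoulli variables $\xi_{i\ell}$ with means

$$\pi_{i\ell}=\frac{k}{nr}\,\ell^{-3}\,(1+|U_i|/r)^{-3/2}\le r<1.$$

The message consists of $b$, the vector $\mathcal Q_{r/\sqrt k}(\widehat S(b))$, and one packet $(\ell,U_i,z_i',z_i^{[\ell-1]},z_i^{[\ell]})$ for each pair with $\xi_{i\ell}=1$. From this message the master can evaluate, at any $\beta$,

$$G(\beta)=\mathcal Q_{r/\sqrt k}(\widehat S(b))-\frac3n\sum_{i\in\mathcal D_3}\sum_{\ell=1}^T\frac{\xi_{i\ell}}{\pi_{i\ell}}\,z_i'\,(\chi_{i\ell}-\chi_{i,\ell-1}),$$

where $\chi_{i\ell}=1\{(\beta-b)^\top z_i^{[\ell]}\le U_i\}$.

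*Master.* Form disjoint groups of machines indexed by $t=0,\dots,T$, of sizes $\lfloor M/(2(t+1)^2)\rfloor$. We have

$$M\ge\frac1{s\omega^2}\ge\frac1{c_1\omega}\ge2(T+1)^2,$$

so group $t$ has at least $M/(4(t+1)^2)$ members. Let $G_t$ be the average of $G^{(m)}$ over group $t$. Let $\check H$ have columns

$$\{G_0(b^{(1)}+re_j)-G_0(b^{(1)})\}/r,\qquad j=1,\dots,p,$$

and let $\check\Theta$ minimize $\|\Theta\check H-I\|_\infty$ subject to $\|\Theta\|_{L_1}\le L$. Starting from $\beta^{[T]}=b^{(1)}$, run iterative hard thresholding (Blumensath and Davies, 2009) in the form

$$\beta^{[t-1]}=\mathcal T\big(\beta^{[t]}-\check\Theta\,G_t(\beta^{[t]})\big),\qquad t=T,\dots,1.$$

The output is $\check\beta=\beta^{[0]}$. These iterations need no communication.

**Proposition 4** *Assume (A1)–(A4), (2) and $s\omega\le c_1$. Each message has expected length at most $C(kp+s\log p)$.*

*Moreover, condition on pilots satisfying (8). Fix $\beta$ with $\|\beta-\beta_0\|_\star\le(C_2+1)r$, and fix a set of at least $\phi M$ machines, where $0<\phi\le1$. With high probability, the average of $G^{(m)}(\beta)$ over this set is within $Cr\omega/\phi$ of $S(\beta)$ in $l_\infty$ norm.*

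**Theorem 2** *Under (A1)–(A4) and (2), for every $k\in[1,s\log p]$, the estimator $\check\beta$ uses one message per machine, of expected length at most $C(kp+s\log p)$ bits. With high probability,*

$$\|\check\beta-\beta_0\|_\infty\le C\sqrt{\frac{s\log p}k}\sqrt{\frac{\log p}N}.$$

*In particular, $k=s\log p$ gives the centralized rate for all $M\le c_0N/(s^4\log p)$.*

**Proof of Theorem 2.** If $s\omega>c_1$, then $h^\alpha\le1/s\le\omega/c_1$ by (3), and Theorem 1 gives the result.

Suppose $s\omega\le c_1$, and condition on pilots satisfying (8). Propositions 1(ii) and 4 give $\|\check H-H_0\|_\infty\le C(\omega+r)$. The matrix $H_0^{-1}$ is feasible in the program for $\check\Theta$, so

$$\|\check\Theta H_0-I\|_\infty\le2L\|\check H-H_0\|_\infty\le C(\omega+r).$$

Let $d_t=\|\beta^{[t]}-\beta_0\|_\star$, and suppose $d_t\le C_2r$, as holds for $t=T$. Given the pilots, $\beta^{[t]}$ is independent of the messages from group $t$. Proposition 4 therefore applies at $\beta^{[t]}$. Decomposing as in (5),

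$$\|\beta^{[t]}-\check\Theta G_t(\beta^{[t]})-\beta_0\|_\infty\le C(\omega+r)\sqrt s\,d_t+Cd_t^2+Cr\omega t^2\le\frac{d_t}{8\sqrt s}+Cr\omega t^2.\tag{9}$$

The last step uses that $s(\omega+r)\le c_1+c_0^{1/3}$ is small. By (6),

$$d_{t-1}\le d_t/2+C\sqrt s\,r\omega t^2.$$

Now $\sqrt s\,\omega T^2\le\sqrt{c_1}\,\omega^{1/2}T^2\le C\sqrt{c_1}$. Hence $d_{t-1}\le C_2r$, and the induction continues. Summing the recursion gives

$$d_1\le2^{1-T}C_2r+C\sqrt s\,r\omega\sum_{t\ge2}2^{2-t}t^2\le C\sqrt s\,r\omega.$$

Finally, (9) with $t=1$ and (6) give $\|\check\beta-\beta_0\|_\infty\le Cr\omega$. ■

### 2.5 Lower bound for one-round procedures

In a *one-round procedure*, each machine sends a word from a prefix-free binary code. The word depends on the machine's data and on random numbers, which may be shared. The master outputs any function of the words and the random numbers. The procedure has *budget* $B$ if each word has expected length at most $B$ under every distribution in $\mathcal P$.

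We first construct the hard distributions. Fix a smooth density $f_0$ supported in $[-1,1]$ that vanishes near $0$, equals a constant $\kappa>0$ on $[1/4,3/4]$, and satisfies $\int_{-1}^{1/2}tf_0(t)dt=0$. A smooth bump on $(0,1)$ plus a suitable multiple of its reflection has these properties after normalization.

Under $P_0$, let $z_1$ have density $f_0$, let $z_2,\dots,z_p,y$ be uniform signs, all independent, and set $x=yz$. Fix a smooth $\psi_0:\mathbb R\to[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\psi(t)=\psi_0((t-1/2)/h)$.

Let $d=s-2$. Divide $\{2,\dots,p\}$ into $d$ blocks of size $p_1=\lfloor p/(4d)\rfloor$ and a remainder $\mathcal J$, so that $|\mathcal J|\ge p/2$. For $A=(a_1,\dots,a_d)$ with one index from each block, and for $j\in\mathcal J$, define

$$\frac{dP_{A,j}}{dP_0}=1+\big(\delta1\{z_1<0\}+\epsilon\psi(z_1)z_j\big)\sum_{a\in A}z_a,\tag{10}$$

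where, for a sufficiently small absolute constant $c_2$,

$$\delta=c_2\sqrt{\frac{\log p}n},\qquad\epsilon=\frac{c_2}{\sqrt s}\min\left\{h^\alpha,\sqrt{\frac{p\log p}{MB}}\right\}.$$

By (3), $s\delta/h$ and $s\epsilon$ are small, so (10) lies in $[1/2,3/2]$. The features in $A$ carry weak signals. Feature $j$ is correlated with them only near the margin.

The next two propositions assume (2), $s\ge3$ and $p\ge N^4$.

**Proposition 5** *There is $L_0=L_0(\alpha)$ such that $P_0$ and all $P_{A,j}$ belong to $\mathcal P$ when $L\ge L_0$. Under $P_{A,j}$, the restriction of $\beta_0$ to $\mathcal J$ is $-\tau e_j$, where $\tau\ge cs\epsilon\delta$ does not depend on $(A,j)$.*

**Proposition 6** *Draw $(A,J)$ uniformly, and then draw $n$ observations from $P_{A,J}$. Let $Y$ consist of their labels and their $z$-coordinates outside $\mathcal J$. For any discrete function $W$ of the observations, the conditional mutual information satisfies*

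$$I(A,J;W\mid Y)\le\frac{4s\epsilon^2}{p}\,\mathrm{Ent}_0(W)+\frac{Cs^2\log p}N,$$

*where $\mathrm{Ent}_0(W)$ is the entropy of $W$ when the observations come from $P_0$.*

**Theorem 3** *Assume (2), $s\ge3$, $p\ge N^4$ and $L\ge L_0$. For every $B>0$ and every one-round procedure with budget $B$ and output $\beta^\dagger$,*

$$\sup_{P\in\mathcal P}P\big(\|\beta^\dagger-\beta_0\|_\infty\ge c\,\mathcal E(B)\big)\ge1/2.$$

**Proof of Theorem 3.** Draw $(A,J)$ uniformly and give every machine data from $P_{A,J}$. Let $W_m$ be the messages, and let $Y_m$ be as in Proposition 6. All information quantities below are also conditioned on the random numbers. Since $P_0\in\mathcal P$ and the code is prefix-free, $\mathrm{Ent}_0(W_m)\le B$.

The variables $A$ and $J$ are independent. Given $(A,J)$, the pairs $(W_m,Y_m)$ are independent, and the law of $Y_m$ does not involve $J$. Therefore

$$\begin{aligned}I(J;W_1,\dots,W_M)&\le\sum_mI(J;W_m,Y_m\mid A)=\sum_mI(J;W_m\mid A,Y_m)\\&\le\sum_mI(A,J;W_m\mid Y_m)\\&\le\frac{4s\epsilon^2MB}p+\frac{Cs^2\log p}n\le4c_2^2\log p+1.\end{aligned}$$

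By Fano's inequality, any guess of $J$ fails with probability at least $1/2$. By Proposition 5, an estimate with error below $\tau/2$ identifies $J$. Moreover, $s\epsilon\delta$ equals $c_2^2$ times the minimum in (1). This gives the bound for the second term of (1).

For the first term, take the densities $1+\delta'1\{z_1<0\}z_j$ relative to $P_0$, with $j\in\mathcal J$ and $\delta'=c_2\sqrt{\log p/N}$. The proof of Proposition 5, with $A=\{j\}$ and $\epsilon=0$, shows that they belong to $\mathcal P$. It also shows that $\beta_0$ restricted to $\mathcal J$ is $\tau'e_j$ with $\tau'\ge c\delta'$. The Kullback–Leibler divergence of the full sample from $P_0^{\otimes N}$ is at most $N\delta'^2=c_2^2\log p$, so Fano's inequality applies again. Taking the larger of the two bounds finishes the proof. ■

Combining Theorem 3 with Theorem 1, and with Theorem 2 for $k\asymp\min\{B/p,s\log p\}$, gives the exact rate.

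**Corollary 2** *Under the conditions of Theorem 3, let $B\ge Cp$ with $C$ sufficiently large. The minimax $l_\infty$ rate, in probability, of one-round procedures with budget $B$ over $\mathcal P$ is $\mathcal E(B)$. The centralized rate is attainable if and only if*

$$\min\left\{Ms\Big(\frac{\log p}N\Big)^{\frac{2\alpha}{4\alpha+1}},\ \frac{ps\log p}B\right\}=O(1).$$

**Remark 1** A $p$-vector with $O(\log N)$ bits per entry has $o(ps\log p)$ bits whenever $s\log p/\log N\to\infty$. In that regime, no choice of such local vectors and no aggregation rule can improve the order of $M$ in Corollary 1. The exponent $2\alpha/(4\alpha+1)$ stays below the smooth-loss exponent $1/2$ for every finite $\alpha$.

## 3. Conclusion

The constraint $M\lesssim(N/\log p)^{1/3}$ is not tight. For $\alpha=1$, the exact limit for short messages is $Ms\asymp(N/\log p)^{2/5}$. Beyond that limit, order $ps\log p$ bits per machine are necessary and sufficient for the centralized rate.

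Some restrictions remain. The covariates are bounded, and we do not track how the constants depend on $L$. The estimators use a known sparsity bound. The lower bound requires $p\ge N^4$, although the upper bounds do not. We have not optimized this exponent or the power of $s$ in (2).

## Appendix A. Proofs of Propositions

**Proof of Proposition 1.** For $v=(v_1,v_{-1})$, put $|v|_w=|v_1|+|w^\top v_{-1}|$. Assumptions (A1) and (A4) and Hölder's inequality give

$$E[F(w)|v|_w^i]\le C\|v\|_\star^i,\qquad i=1,2,3.\tag{11}$$

Note that $\beta_1\ge1/(2L)$. Let $z(t)=(t,w)$ and $t_\beta=(1-w^\top\beta_{-1})/\beta_1$. Then

$$S(\beta)=-E\int_{-\infty}^{t_\beta}z(t)f(t\mid w)dt,\qquad\nabla_\beta t_\beta=-z(t_\beta)/\beta_1.$$

Differentiating under the expectation,

$$a^\top H(\beta)v=E[\varphi(t_\beta)/\beta_1],\qquad\varphi(t)=f(t\mid w)\,\{a^\top z(t)\}\{v^\top z(t)\}.$$

The function $\varphi$ vanishes outside $[-1,1]$ and has Hölder norm at most $CF(w)\|a\|_1|v|_w$. In particular, $|a^\top H(\beta)v|\le C\|a\|_1\|v\|_\star$.

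Along the segment $\beta_0+u\Delta$, $0\le u\le1$, the derivative of $t_\beta$ in $u$ is at most $2L|\Delta|_w$ in absolute value wherever $|t_\beta|\le1$. The derivative of $1/\beta_1$ is at most $4L^2|\Delta_1|$ in absolute value. So $\varphi(t_\beta)/\beta_1$ changes by at most $CF(w)\|a\|_1|v|_w|\Delta|_w$. The Cauchy–Schwarz inequality and (11) give (i).

Part (ii) follows by integrating $H$ along the segment, since $S(\beta_0)=0$.

The quantity in (iii) is the absolute value of

$$\beta_1^{-1}E\int q(u)\{\varphi(t_\beta-hu/\beta_1)-\varphi(t_\beta)\}du.$$

Taylor's formula, the moment conditions on $q$ and (11) give the stated bound. ■

**Proof of Proposition 2.** We use the convexity argument of van de Geer (2008). Let $\widehat R$ be the empirical hinge loss on $\mathcal D_1$. Let $t=32Ls\lambda$, which is small by (3), and put

$$V=\sup_{\|v\|_1\le t}|(\widehat R-R)(\beta_0+v)-(\widehat R-R)(\beta_0)|.$$

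The loss is 1-Lipschitz and $\|z\|_\infty\le1$. Symmetrization and contraction therefore give $EV\le Ct\sqrt{\log p/n}$. One observation changes $V$ by at most $6t/n$. By the bounded differences inequality, $V\le\lambda t/4$ with high probability when $C_1$ is large.

By (A3), the eigenvalues of $H_0$ are at least $1/L$. For $\|v\|_1\le t$, Proposition 1(ii) then gives

$$R(\beta_0+v)-R(\beta_0)\ge\frac{\|v\|^2}{2L}-Ct\Big(\|v\|^2+\frac{t^2}s\Big)\ge\frac{\|v\|^2}{4L}-\frac{\lambda t}4.$$

Take $v=u(\widehat\beta-\beta_0)$, with $u\in(0,1]$ as large as possible subject to $\|v\|_1\le t$. By convexity, the penalized objective at $\beta_0+v$ is at most its value at $\beta_0$. Also, $\|\beta_0+v\|_1-\|\beta_0\|_1\ge\|v\|_1-2\sqrt s\|v\|$. Hence

$$\frac{\|v\|^2}{4L}+\lambda\|v\|_1\le\frac{\lambda t}2+2\lambda\sqrt s\|v\|\le\frac{3\lambda t}4+\frac{\|v\|^2}{8L}.$$

Thus $\|v\|_1<t$, which forces $u=1$, and $\|v\|^2\le6L\lambda t$. ■

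**Proof of Proposition 3.** Condition on $\widehat\beta$ satisfying Proposition 2. The variable $1-z^\top\widehat\beta$ has density at most $2L^2$. Each entry of $\widehat H$ is therefore an average of independent terms whose sizes and variances are at most $C/h$. By (3), $\log p/(nh)=h^{2\alpha}/s\le1$. Bernstein's inequality gives

$$\|\widehat H-E(\widehat H\mid\widehat\beta)\|_\infty\le Ch^\alpha/\sqrt s$$

with high probability. Combining this with $\|v\|_1\le\sqrt s\|v\|_\star$, Proposition 1(i) and (iii), and $r\le h^\alpha$,

$$|a^\top(\widehat H-H_0)v|\le Ch^\alpha\|a\|_1\|v\|_\star\qquad\text{for all }a,v.$$

Taking $a=H_0^{-1}e_j$ shows that the minimum in (4) is at most $Ch^\alpha$. Taking $a$ to be the $j$th row of $\widehat\Theta$ then lets us replace $\widehat H$ by $H_0$. ■

**Proof of Proposition 4.** Consider one machine and one observation, and drop their indices. Put $v=\beta-b$, so $\|v\|_\star\le Cr$. Let $w^{[\ell]}$ be the last $p-1$ coordinates of $z^{[\ell]}$, and define

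$$V=1-z^\top\beta,\qquad\Psi_\ell=2^{-\ell}|v_1|+|(w^{[\ell]}-w)^\top v_{-1}|+1/N\quad(0\le\ell\le T).$$

Then $|U-v^\top z^{[\ell]}-V|\le\Psi_\ell$. So $\chi_\ell\ne1\{V\ge0\}$ implies both $|V|\le\Psi_\ell$ and $|U|\le\Psi_0+\Psi_\ell$.

We claim that $E[F(w)\Psi_\ell^3]\le C(2^{-\ell}r)^3$. The term $1/N$ is covered because $2^{-T}r\ge r\omega/2\ge1/(2N)$. For $\ell=0$ the claim then follows from (11). For $\ell\ge1$ it follows because, given $w$, the rounding errors are independent, centered and bounded by $2^{-\ell}$.

Given $w$ and its roundings, $V$ has density at most $2LF(w)$. Hölder's inequality now yields

$$E\big[(1+|U|/r)^2\,1\{\chi_\ell\ne1\{V\ge0\}\}\big]\le CE\Big[F(w)\Psi_\ell\Big(1+\frac{\Psi_0+\Psi_\ell}r\Big)^2\Big]\le C2^{-\ell}r.\tag{12}$$

*Bias.* We have $\chi_0=1\{z^\top b\le1\}$. Given $z$, the vector $z'$ has mean $z$ and is independent of the other roundings. The sum over $\ell$ therefore telescopes in expectation, and $EG(\beta)=-E[z\chi_T]$. By (12), this is within $C2^{-T}r\le Cr\omega$ of $S(\beta)$.

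*Fluctuation.* Let $X=\sum_\ell\xi_\ell\pi_\ell^{-1}z_j'(\chi_\ell-\chi_{\ell-1})$ be the contribution of one observation to coordinate $j$. The $\xi_\ell$ are conditionally independent, so (12) gives

$$EX^2\le1+C\frac{nr}k\sum_\ell\ell^32^{-\ell}r\le\frac{Cnr^2}k.$$

If $\chi_\ell\ne\chi_{\ell-1}$, then $|U|\le\|v\|_1\le C\sqrt s\,r$. Hence $|X|\le C(nr/k)s^{3/4}T^4$. Bernstein's inequality, applied to at least $\phi N/3$ independent terms, bounds the deviation of their average by

$$C\big(r\omega/\sqrt\phi+r\omega^2s^{3/4}T^4/\phi\big)\le Cr\omega/\phi.$$

Here we used $\omega s^{3/4}T^4\le\omega^{1/4}T^4\le C$. By Hoeffding's inequality, the sampling errors and rounding errors of the vectors $\widehat S(b)$ each average to at most $Cr\omega/\sqrt\phi$. A union bound over $j$ proves the accuracy claim.

*Length.* The pilot costs at most $Cs\log p$ bits. Suppose it satisfies (8). Proposition 1(ii) gives $E|\widehat S_j(b)|\le Cr$, so the gradient costs at most $Cp\log(2+\sqrt k)\le Ckp$ bits in expectation.

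Since $1-z^\top b$ has bounded density, $E(1+|U|/r)^{-3/2}\le Cr$. The expected number of packets at level $\ell$ is therefore at most $Ck\ell^{-3}$. Each costs at most $C(\ell p+\log N)\le C\ell p$ bits, for a total of at most $Ckp$.

When (8) fails, the length is still polynomial in $N$ and $p$. This event contributes at most a constant to the expectation. ■

**Proof of Proposition 5.** Let $\Sigma=\sum_{a\in A}z_a$. The conditional density of $z_1$ is $f_0$ times (10), divided by a number that is at least $1/2$. The function $f_0(t)1\{t<0\}$ is smooth, and $f_0\psi=\kappa\psi$ has Hölder norm at most $Ch^{-\alpha}$. So we may take $F=C(1+|\Sigma|/\sqrt s)$. Since (10) is bounded, the Cauchy–Schwarz and Khintchine inequalities give (A1) and (A4).

On the strip $|z_1-1/2|\le h/2$, the law of $(z_1,w)$ is $\kappa\,dt\times\nu$. Here $\nu$ has density $1+\epsilon z_j\Sigma$ relative to uniform signs. It has mean zero and second moment matrix

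$$\Gamma=I+\epsilon(e_j1_A^\top+1_Ae_j^\top),$$

where $1_A$ is the indicator vector of $A$.

Write $\beta=(1,g)/\theta$, so that $z^\top\beta\le1$ means $z_1\le\theta-w^\top g$. Let $\mu=P_0(z_1<0)>0$. Then $E[z1\{z_1\le1/2\}]=(0,\delta\mu1_A)$. If $|\theta-1/2|+\|g\|_1\le h/2$, integrating from $1/2$ to $\theta-w^\top g$ gives

$$-S(\beta)=\Big(\frac\kappa2\big(\theta^2+g^\top\Gamma g-\tfrac14\big),\ \ \delta\mu1_A-\kappa\Gamma g\Big).$$

This vanishes at

$$g=\frac{\delta\mu}{\kappa(1-d\epsilon^2)}(1_A-d\epsilon e_j),\qquad\theta=\big(\tfrac14-g^\top\Gamma g\big)^{1/2}.$$

At this point $|\theta-1/2|+\|g\|_1\le Cs\delta<h/2$ by (3). By convexity, it is a minimizer $\beta_0$. This gives (A2) and the claim about $\tau$.

The Hessian there is

$$H_0=\kappa\theta\,D\begin{pmatrix}1&0\\0&\Gamma\end{pmatrix}D^\top,\qquad D=\begin{pmatrix}\theta&-g^\top\\0&I\end{pmatrix}.$$

The absolute row and column sums of $D^{-1}$ are bounded, and $\|\Gamma-I\|_{L_1}=d\epsilon\le1/2$. So (A3) holds and the minimizer is unique. The case $\delta=\epsilon=0$ covers $P_0$. ■

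**Proof of Proposition 6.** Let $Z_a\in\{-1,1\}^n$ collect coordinate $a\ge2$ of the $n$ vectors $z$. Let $t_1,\dots,t_n$ be their first coordinates. Put $\delta_i=\delta1\{t_i<0\}$ and $\epsilon_i=\epsilon\psi(t_i)$, so that $\delta_i\epsilon_i=0$.

The number of nonzero $\epsilon_i$ is binomial with mean at most $2\kappa nh\le4nh$. By Chernoff's inequality, it is at most $8nh$ except with probability $e^{-nh}\le1/p$. On that event, (3) gives

$$\sum_i(\delta_i^2+\epsilon_i^2)\le9c_2^2\log p.\tag{13}$$

*Step 1: a uniform law of large numbers over $A$.* Work under $P_0$, and condition on $t_1,\dots,t_n$ satisfying (13). For $\sigma\in\{-d,\dots,d\}^n$ and $\zeta\in\{-1,1\}^n\cup\{0\}$, define

$$g_*(\sigma)=\prod_i(1+\delta_i\sigma_i),\qquad g_\zeta(\sigma)=\prod_i(1+\epsilon_i\zeta_i\sigma_i).$$

Let $\sigma^l=Z_{a_1}+\dots+Z_{a_l}$, with $\sigma^0=0$. The likelihood ratio of the sample under $P_{A,j}$ is $g_*(\sigma^d)g_{Z_j}(\sigma^d)$. With $\Lambda=p^{1/100}$, truncate each of these functions $g$ by setting

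$$\bar g(A)=g(\sigma^d)\prod_{l=1}^d1\{g(\sigma^l)\le\Lambda g(\sigma^{l-1})\}.$$

We claim that, outside a set of $Y$ of total $P_0$-probability at most $2/p$, simultaneously for all $\zeta,\zeta'$,

$$\left|\log\frac{\operatorname{avg}_A\ \bar g_*(A)\bar g_\zeta(A)\bar g_{\zeta'}(A)}{\prod_i(1+d\epsilon_i^2\zeta_i\zeta_i')}\right|\le\frac{Cs}N.\tag{14}$$

Call $Y$ *good* when (14) holds.

To prove the claim, write $u_i=1+\epsilon_i\zeta_i\sigma_i$ and $u_i'=1+\epsilon_i\zeta_i'\sigma_i$, and set

$$\Phi_l(\sigma)=g_*(\sigma)\prod_i\{u_iu_i'+(d-l)\epsilon_i^2\zeta_i\zeta_i'\}.$$

Then $\Phi_d=g_*g_\zeta g_{\zeta'}$, and $\Phi_0(0)$ is the denominator in (14).

Fix $1\le l\le d$ and $\sigma$ with $\|\sigma\|_\infty<d$. For a sign vector $\xi$, let $\varrho=\Phi_l(\sigma+\xi)/\Phi_{l-1}(\sigma)$. Let $\varrho_*,\varrho_\zeta,\varrho_{\zeta'}$ be the three ratios $g(\sigma+\xi)/g(\sigma)$. When $\epsilon_i=0$, the $i$th factors of $\varrho$ and $\varrho_*\varrho_\zeta\varrho_{\zeta'}$ coincide. Otherwise they are, respectively,

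$$1+\frac{\epsilon_i(\zeta_iu_i'+\zeta_i'u_i)\xi_i}{u_iu_i'+(d-l+1)\epsilon_i^2\zeta_i\zeta_i'}\qquad\text{and}\qquad1+\frac{\epsilon_i(\zeta_iu_i'+\zeta_i'u_i)\xi_i+\epsilon_i^2\zeta_i\zeta_i'}{u_iu_i'}.$$

Since $d\epsilon$ is small, both exceed $1/2$ and they differ by at most $C\epsilon_i^2$. By (13), $\varrho\le\Lambda\varrho_*\varrho_\zeta\varrho_{\zeta'}$ for small $c_2$. Let $\chi$ be the indicator that $\varrho_*,\varrho_\zeta,\varrho_{\zeta'}$ are all at most $\Lambda$. Then $0\le\chi\varrho\le\Lambda^4$.

Each of the four ratios has the form $\prod_i(1+\vartheta_i\xi_i)\le\exp(\vartheta^\top\xi)$, with $\|\vartheta\|^2\le Cc_2^2\log p$. For uniform $\xi$ and small $c_2$, it follows that $E\varrho=1$ and $E\varrho^2\le p$. Hoeffding's inequality also gives $P(\chi=0)\le p^{-3}$. By the Cauchy–Schwarz inequality,

$$1-1/p\le E[\chi\varrho]\le1.$$

Now average $\chi\varrho$ over the $p_1$ independent columns $\xi=Z_a$ of block $l$. By Hoeffding's inequality, this average is within $2/N$ of one except with probability

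$$2\exp\{-2p_1/(N^2\Lambda^8)\}\le2\exp(-p^{0.35}/4).$$

Here we used $p_1\ge p/(8s)$, $N\le p^{1/4}$ and $s\le p^{1/16}$. There are at most $\exp(Cp^{1/4}\log p)$ choices of $(l,\sigma,\zeta,\zeta')$. So all the block averages are within $2/N$ of one, except with probability $1/p$.

The product $\bar g_*\bar g_\zeta\bar g_{\zeta'}/\Phi_0(0)$ equals the product over $l$ of $\chi\varrho$, evaluated at $(\sigma,\xi)=(\sigma^{l-1},Z_{a_l})$. Averaging successively over $a_d,a_{d-1},\dots,a_1$ proves (14).

*Step 2: contraction of relative entropy.* For good $Y$, define probability distributions on $A$ by

$$K(A\mid\zeta)\propto\bar g_*(A)\bar g_\zeta(A),\qquad K_0=K(\cdot\mid0).$$

Since $\bar g_0=1$, (14) also controls the normalizing constants. For sign vectors $\zeta,\zeta'$, with $\eta=Cs/N$, we obtain

$$\sum_{A:K_0(A)>0}\frac{K(A\mid\zeta)K(A\mid\zeta')}{K_0(A)}\le e^\eta\prod_i(1+d\epsilon_i^2\zeta_i\zeta_i').\tag{15}$$

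Let $\rho=d\epsilon^2\le1$, and let $E_\zeta$ denote expectation under the uniform law $\mathrm U$ on $\{-1,1\}^n$. The inequality of Bonami (1970) states that a real function $\phi$ on this cube, with Fourier–Walsh coefficients $\widehat\phi(V)$, satisfies

$$\sum_{V\subset\{1,\dots,n\}}\rho^{|V|}\widehat\phi(V)^2\le(E_\zeta|\phi|^{1+\rho})^{2/(1+\rho)}.$$

For $\phi\ge0$, multiply (15) by $\phi(\zeta)\phi(\zeta')$ and average. The right side becomes $e^\eta\sum_V\widehat\phi(V)^2\prod_{i\in V}d\epsilon_i^2$. Hence

$$\sum_{A:K_0(A)>0}\frac{\{E_\zeta[\phi(\zeta)K(A\mid\zeta)]\}^2}{K_0(A)}\le e^\eta(E_\zeta\phi^{1+\rho})^{2/(1+\rho)}.\tag{16}$$

We pass to entropy in the manner of Ahlswede and Gács (1976). Let $\nu$ be any law on the cube, with density $\varphi$ relative to $\mathrm U$. Let $\varphi'$ be the density of its image $\nu K$ relative to $K_0$. Apply (16) with $\phi=\varphi^{1/(1+\rho)}$. The Cauchy–Schwarz inequality gives

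$$E_{\zeta\sim\nu,\ A\sim K(\cdot\mid\zeta)}\big[\varphi'(A)^{1/2}\varphi(\zeta)^{-\rho/(1+\rho)}\big]=\sum_A\varphi'(A)^{1/2}E_\zeta[\phi(\zeta)K(A\mid\zeta)]\le e^{\eta/2}.$$

Taking logarithms and applying Jensen's inequality,

$$\mathrm{KL}(\nu K\,\|\,K_0)\le2\rho\,\mathrm{KL}(\nu\,\|\,\mathrm U)+\eta.\tag{17}$$

*Step 3: reversing the order of sampling.* Let $P$ be the joint law of $(A,J)$ and the data. We define a second law $\widetilde P$ by the likelihood encoding device of Cuff (2013). Draw the data from $P_0$ and, independently, draw $J$ uniformly. Then draw $A$ from $K(\cdot\mid Z_J)$ if $Y$ is good, and uniformly otherwise.

Under $\widetilde P$, the index $J$ is independent of the data. Given a good $Y$, the message $W$ and $J=j$, the law of $A$ is $\nu K$, where $\nu$ is the $P_0$-law of $Z_j$ given $(Y,W)$. Other values of $Y$ contribute no information. Mutual information is at most the average divergence from any fixed reference law, so (17) gives

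$$I_{\widetilde P}(A,J;W\mid Y)=I_{\widetilde P}(A;W\mid Y,J)\le\frac{2\rho}{|\mathcal J|}\sum_{j\in\mathcal J}I_{P_0}(Z_j;W\mid Y)+\eta\le\frac{4\rho}p\mathrm{Ent}_0(W)+\eta.$$

The last step uses that, under $P_0$, the columns $Z_j$ are independent given $Y$.

It remains to return to $P$. For good $Y$, (14) and $\bar g\le g$ give $d\widetilde P/dP\le e^\eta$. The total variation distance is therefore at most $\eta'=\eta+2/p\le Cs/N$. Thus the two laws are mixtures with a common component of weight $1-\eta'$.

The pair $(A,J)$ takes at most $p^s$ values. Suppose one of its conditional entropies equals $v$ under the common component. Conditioning on the mixture indicator shows that, under either law, this entropy lies between $(1-\eta')v$ and

$$(1-\eta')v+\eta's\log p+\eta'\log(e/\eta').$$

Apply this to the entropies given $Y$ and given $(Y,W)$. The two mutual informations then differ by at most $Cs^2\log p/N$. Since $\rho\le s\epsilon^2$, the proposition follows. ■

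## Appendix B. Discussion of the Assumptions

Lian and Fan (2018) assume that the class densities $f_+$ and $f_-$ are supported in $[0,1]^p$, bounded, and have bounded partial derivatives. Then $z$ has density $P(y=1)f_+(z)+P(y=-1)f_-(-z)$. Take $F(w)$ to be the Hölder norm of order one of this density in $z_1$, divided by the marginal density of $w$. Its expectation is the integral of a bounded function over two unit cubes, so (A1) holds with $\alpha=1$. Our (A1) also allows an intercept and discrete features, and the lower bound uses discrete features.

Assumptions (A2) and (A3) are theirs, with $1/\beta_{01}$ and $\|H_0^{-1}\|_{L_1}$ bounded. Since $|w^\top v|\le\sqrt s\|v\|_\star$, (A4) holds with constant $Ls^{3/2}$ under (A1). It therefore adds nothing when $s$ is bounded, as in their Corollary 1.

The improvement for averaging does not depend on (A4), even when $s$ grows. Suppose instead, as they do, that $\|\widehat\beta-\beta_0\|_1\le Cs\sqrt{\log p/n}=o(1)$ with high probability. Replace $\|\cdot\|_\star$ by $\|\cdot\|_1$ in (4) and in Proposition 1, so that (11) follows from (A1) alone. With $\alpha=1$ and $h=(\log p/n)^{1/3}$, the proof of Proposition 3 gives

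$$\|\widehat\Theta H_0-I\|_\infty\le C\big(h+s\sqrt{\log p/n}\big).$$

By (5), the unrounded average then has error at most

$$C\left\{\sqrt{\frac{\log p}N}+s\Big(\frac{\log p}n\Big)^{5/6}+\frac{s^2\log p}n\right\}.$$

Their Theorem 2 contains the first and third of these terms. It also contains $s\sqrt{\log p/n}\,\{h+s^2\log p/(nh^3)\}$, which is at least $s^{3/2}(\log p/n)^{3/4}$ for every bandwidth.
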